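# The Cost of Subdivision for D.C. and Copositive Bounds in Standard QP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the worst-case number of polytopes needed to cover the simplex in $\Re^n$ so that, on each of them, a given bound for the standard quadratic program is at least the global minimum less $\epsilon$ times the range of the objective. Put $\kappa=\min\{n,1/\epsilon\}$, and assume that $\kappa$ exceeds a constant depending only on the bound. We show that $\ln N=\Theta(\kappa\ln(2n/\kappa))$ for the linear RLT bound, for the copositive bound, and for every fixed level of Parrilo's hierarchy. The case $\epsilon=0$ is included: every quadratic program over a polytope with $n$ facets has a partition into $2^{O(n)}$ polytopes on which the RLT bound closes the gap completely. For the optimal d.c. bound of Anstreicher and Burer and $\epsilon\ge 1/n$, we show that $\ln N$ equals $\sqrt{n/\epsilon}$ up to a factor $O(\ln^{3/2}n)$, while for $\epsilon=0$ there may be no finite cover. Thus, at a fixed small tolerance, an explicit branching rule with copositive bounds needs polynomially many cells, whereas every subdivision with d.c. bounds needs $\exp(\Omega(\sqrt n))$ cells in the worst case.

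## 1. Introduction

For a symmetric $n\times n$ matrix $Q$ write $q(x)=x^TQx$. The *standard quadratic program* is

$$\mathrm{QPS}:\qquad v=\min\{q(x)\mid x\in\Delta\},\qquad \Delta=\{x\in\Re^n_+\mid e^Tx=1\}.$$

Let $\bar v$ be the maximum of $q$ on $\Delta$.

Bomze [4] proposed to bound $v$ by writing $q$ as a difference of convex quadratics. Anstreicher and Burer [2] computed the best such d.c. bound by semidefinite programming and proved that the copositive bound dominates it. The copositive bound is level $0$ of Parrilo's hierarchy [15], whose level $r$ has error at most $(\bar v-v)/(r+1)$ [5]. Further dominance relations are collected in [6].

These results compare the bounds on the undivided simplex. Inside a branch-and-bound method, what matters is how finely $\Delta$ must be divided. A *cell* is a nonempty polytope $C\subseteq\Delta$. For a bound $v_B(C)\le\min_Cq$, let $N_B(Q,\epsilon)$ be the least number of cells that cover $\Delta$ and satisfy

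$$v_B(C)\ \ge\ v-\epsilon(\bar v-v).\tag{1}$$

Let $N_B(n,\epsilon)$ be its supremum over matrices of order $n$. If a method divides $\Delta$ into polytopes and fathoms them with the bound $B$, then its leaves form such a cover, whatever the branching rule and the incumbent.

Subdivision has mainly been studied for simplicial cells. Sufficiently fine simplicial partitions certify strictly copositive matrices [7, 20]. The recent construction of Ahmadi, Dash, Hua and Stellato [1] uses $m^{n-1}$ simplices of mesh size $O(1/m)$. Vavasis [21] subdivides only the concave variables, at a cost exponential in their number. Burer and Vandenbussche [8] obtain finite termination by branching on the KKT conditions, which discards feasible points and is therefore outside our model. For integer programs, lower bounds valid for general disjunctions are given in [9]. We know of no earlier determination of the order of $\ln N_B$ for the bounds considered here.

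Put $\kappa=\min\{n,1/\epsilon\}$, with $\kappa=n$ if $\epsilon=0$, and suppose that $\kappa$ is larger than a constant depending on the bound. For the linear RLT bound, the copositive bound, and each fixed level of Parrilo's hierarchy, we prove that

$$\ln N_B(n,\epsilon)=\Theta\big(\kappa\ln(2n/\kappa)\big).\tag{2}$$

For the optimal d.c. bound and $\epsilon\ge1/n$, we prove that

$$c\sqrt{n/\epsilon}\ \le\ \ln N_{\rm DC}(n,\epsilon)\ \le\ c'\sqrt{n/\epsilon}\,\ln^{3/2}n.\tag{3}$$

In the worst case, then, no fixed level of the hierarchy improves on linear programming by more than a constant factor in the exponent. The d.c. bound is much weaker, although it beat a linear bound on all four problems tabulated in [2]. The lower bound in (3) holds even for 0/1 matrices on which the linear bound is exact without subdivision.

Section 2 defines the bounds on a cell. Section 3 treats $\epsilon=0$, for QPS and for general polytopes. Section 4 gives a branching rule for $\epsilon>0$. Section 5 completes the proof of (2), and Section 6 proves (3).

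*Notation.* The vector of ones is $e$, the unit vectors are $e_i$, and $E=ee^T$. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $A\bullet B=\mathrm{tr}(AB)$. For symmetric $A$, $\mathrm{tr}_-(A)$ is the sum of the absolute values of the negative eigenvalues, and $|A|=(A^2)^{1/2}$. Inequalities between vectors are componentwise. The symbols $c,c',c_0,c_1$ denote positive absolute constants. Throughout, $n\ge2$.

## 2. Bounds on a Cell

A quadratic function has a *product certificate* on a polytope if it is a finite sum of products of two affine functions, each nonnegative on the polytope. For cells, all functions are regarded on the hyperplane $e^Tx=1$. Let $W$ be the matrix whose columns are the vertices of the cell $C$.

* $v_{\rm LP}(C)$ is the supremum of all $\lambda$ such that $q-\lambda$ has a product certificate on $C$. By Farkas' lemma this is the RLT bound [19], a linear program of size polynomial in the inequality description of $C$.
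* $v_{\rm SDP}(C)$ is defined in the same way, with squares of affine functions also allowed. On $\Delta$ it is the copositive bound.
* $v_r(C)=\sup\{\lambda\mid W^TQW-\lambda E\in\mathcal K_r\}$. Here Parrilo's cone $\mathcal K_r$ consists of the matrices $M$ for which $(\sum_iz_i^2)^r\sum_{ij}M_{ij}z_i^2z_j^2$ is a sum of squares. The bound $v_0$ is the vertex-based copositive bound of [2, Section 4].

The cone $\mathcal K_0$ consists of the sums of a positive semidefinite and a nonnegative matrix. Substituting $x=Wz$ in a certificate therefore gives

$$v_{\rm LP}(C)\le v_{\rm SDP}(C)\le v_0(C)\le v_1(C)\le\cdots\le\min_Cq.\tag{4}$$

The *optimal d.c. bound* $v_{\rm DC}(C)$ is the supremum of $\min_Cx^TSx-\max_Cx^TTx$ over all decompositions $Q=S-T$ with $S,T\succeq0$. Its dual is computed in [2, Section 4 and the proof of Theorem 2]: one minimizes $Q\bullet X$ subject to $xx^T\preceq X\preceq W\mathrm{Diag}(y)W^T$ and $x=Wy$, where $y$ is a probability vector. Define

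$$\Psi(\Sigma)=\max\{-Q\bullet Y\mid0\preceq Y\preceq\Sigma\}.$$

This function is monotone, and $\Psi(FF^T)=\mathrm{tr}_-(F^TQF)$. The dual problem then reads

$$v_{\rm DC}(C)=\min_\mu\ \big\{q(x_\mu)-\Psi(\Sigma_\mu)\big\},\tag{5}$$

where $\mu$ is a distribution on the vertices of $C$, with mean $x_\mu$ and covariance $\Sigma_\mu$. Allowing all finitely supported distributions on $C$ does not change the minimum, since spreading mass to the vertices increases the covariance. The formula for $\Psi(FF^T)$ shows that the other d.c. bound of [2, Section 4], obtained by decomposing $W^TQW$, also equals (5).

All these bounds commute with positive scaling of $Q$ and with adding multiples of $E$. Apart from the trivial case $\bar v=v$, we may therefore take $Q$ to be *normalized*, meaning that $v=0$ and $\bar v=1$. Evaluating $q$ at vertices and edge midpoints then gives

$$0\le Q_{ii}\le1,\qquad-1\le Q_{ij}\le2.\tag{6}$$

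## 3. Closing the Gap Exactly

The idea of this section is to compare $q(x)$ with $q(y)$, where $y$ solves an auxiliary problem whose optimality conditions are affine in $x$. The auxiliary solution may vary with $x$, so no point of $\Delta$ is discarded.

THEOREM 1. *For every $Q$ we have $N_{\rm SDP}(Q,0)<2^n$ and $N_{\rm LP}(Q,0)<3^n$. Each cell is defined by at most $2n$ inequalities besides those of $\Delta$.*

*Proof.* For a nonempty index set $S$, let $L_S$ consist of the vectors supported on $S$ with zero sum. Call $S$ *convex* if $q$ is positive definite on $L_S$. For such an $S$, the equations

$$Q(x+y)=\lambda e+s,\qquad e^Ty=1,\qquad y_i=0\ \ (i\notin S),\qquad s_i=0\ \ (i\in S)$$

determine $y$, $\lambda$ and $s$ as affine functions of $x$. Let

$$C_S=\{x\in\Delta\mid y(x)\ge0,\ s(x)\ge0\}.$$

These sets cover $\Delta$. Given $x$, choose a minimizer $y\in\Delta$ of $q(x+y)$ with minimal support $S$. Then $q\ge0$ on $L_S$. If $q$ vanished at a nonzero vector of $L_S$, we could move $y$ along that vector to a minimizer with smaller support. So $S$ is convex, and the KKT conditions give $x\in C_S$.

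Let $y^0$ minimize $q$ on the face of $\Delta$ with support $S$. Since $e^T(x-y)=0$ and $y^Ts=0$, we have $q(x)-q(y)=(x-y)^TQ(x+y)=x^Ts$. Hence

$$q(x)=q(y^0)+2(y-y^0)^TQy^0+q(y-y^0)+x^Ts.$$

The first term is at least $v$. The second is affine in $x$, and is nonnegative on $C_S$ by the optimality of $y^0$. The third is a sum of $|S|-1$ squares of affine functions. The last is a product certificate. Thus $v_{\rm SDP}(C_S)\ge v$.

Splitting $C_S$ by the signs of the squared functions gives at most $2^{|S|-1}$ cells with $v_{\rm LP}\ge v$. Summing over $S$ completes the proof. □

The same device explains why copositive bounds are natural here. They split $q$ into a convex quadratic and a quadratic that is nondecreasing on $\Re^n_+$, and such a splitting represents every copositive form when $n\le4$ [10]. If the two parts need not be quadratic, it represents every copositive form for all $n$:

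$$q(x)=\sup_{y\ge0}\{-2x^TQy-q(y)\}+\inf_{y\ge0}q(x+y).$$

On $\Re^n_+$ both terms are nonnegative, the first is convex and the second is nondecreasing. Related decompositions of value functions appear in [14].

The cells of Theorem 1 may overlap. We next obtain a *partition*, that is, a cover by full-dimensional polytopes with disjoint interiors. The construction eliminates either the convex or the concave directions, whichever are more numerous. Each step uses the critical regions of parametric quadratic programming [3].

THEOREM 2. *Let $P\subset\Re^d$ be a $d$-dimensional polytope with at most $n$ facets, and let $f$ be a quadratic polynomial that is nonnegative on $P$. Then $P$ has a partition into at most $(8n/d)^{4d}\le2^{12n}$ polytopes, on each of which $f$ has a product certificate. Each polytope is defined by $O(n\ln(2d))$ inequalities.*

*Proof.* Put $\Phi(d)=(8n/d)^{4d}$ and $\Phi(0)=1$. This function increases on $[0,n]$. We use induction on $d$, the case $d=0$ being trivial.

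Write $P=\{x\mid s_j(x)=a_j^Tx+b_j\ge0,\ j=1,\dots,n\}$, and let $H$ be the Hessian of $f$. There is a subspace $L$ with $\dim L\ge d/2$ on which $H$ is either positive definite or negative semidefinite. Put $M=H$ in the first case and $M=0$ in the second. In both cases $M$ and $M-H/2$ are positive semidefinite on $L$.

For $x\in P$ consider the convex problem

$$\min\{\nabla f(x)^Tz+\tfrac12z^TMz\mid z\in L,\ x+z\in P\}.$$

Its KKT pairs $(z,\mu)$ are defined by $z\in L$ and

$$\mu\ge0,\quad s_j(x+z)\ge0,\quad\mu_js_j(x+z)=0,\quad\nabla f(x)+Mz-\sum_j\mu_ja_j\perp L.\tag{7}$$

They form a polyhedron, the product of the optimal set and the multiplier set. Select the lexicographically least pair. Its *pattern* is $(I,I')$, where $I=\{j\mid s_j(x+z)=0\}$ and $I'=\{j\mid\mu_j>0\}\subseteq I$.

At any KKT pair with this pattern, the tangent cone of the KKT polyhedron consists of the $(\delta z,\delta\mu)$ such that

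* $\delta z\in L$, $M\delta z\perp L$ and $\sum_j\delta\mu_ja_j\perp L$;
* $a_j^T\delta z\ge0$ for $j\in I$, with equality for $j\in I'$;
* $\delta\mu_j\ge0$ for $j\notin I'$, with equality for $j\notin I$.

This cone depends only on the pattern. So if one pair with a given pattern is selected, then every KKT pair with that pattern is selected, for every $x$. Moreover, the cone of a selected pair contains no line, which forces $|I'|\le d$. Since $I$ determines a face of $P$, the number of selected patterns is at most $\big(\sum_{j\le d}\binom nj\big)^2\le(2.72\,n/d)^{2d}$.

The triples $(x,z,\mu)$ satisfying (7) with a fixed selected pattern form a convex set, and this set is the graph of a function of $x$. Its domain $R$ is therefore convex, and $z,\mu$ are affine on $R$. The domains are disjoint and cover $P$. We keep those of full dimension and extend $z,\mu$ affinely, so that the equations of the pattern hold identically. With $y(x)=x+z(x)$, the closure of $R$ is

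$$\bar R=\{x\in P\mid y(x)\in P,\ \mu(x)\ge0\}.$$

These closures partition $P$.

Taking the inner product of the last condition in (7) with $z$ gives $\nabla f(x)^Tz+z^TMz=-\sum_j\mu_js_j(x)$. Hence

$$f(x)=f(y(x))+\sum_j\mu_j(x)s_j(x)+z(x)^T(M-H/2)z(x).\tag{8}$$

The last term is a sum of at most $d$ squares. After we split $\bar R$ into at most $2^d$ parts by signs, the last two terms have product certificates.

It remains to certify $f(y(x))$. Let $A$ be the image of the affine map $y$, and suppose that $w=y(x')-y(x)\in L$. Then $a_j^Tw=0$ for $j\in I$. If $M=0$, both $(w,0)$ and $(-w,0)$ lie in the tangent cone, so $w=0$. If $M=H$, the last condition in (7) reads $\nabla f(y)-\sum_j\mu_ja_j\perp L$. Subtracting its instances at $x'$ and $x$ gives $w^THw=0$, so again $w=0$. Therefore $\dim A\le d-\dim L\le d/2$.

The polytope $P\cap A$ contains $y(R)$, so it has full dimension in $A$. By induction it has a certified partition into at most $\Phi(d/2)$ parts. Pull this partition back by the surjection $y:\Re^d\to A$, and use it to refine the parts of $\bar R$. By (8), $f$ has a product certificate on each resulting polytope. The total number of polytopes is at most

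$$(2.72\,n/d)^{2d}\,2^d\,\Phi(d/2)\le(4n/d)^{2d}(16n/d)^{2d}=\Phi(d).$$

Each of the $O(\ln(2d))$ levels of the recursion adds $O(n)$ inequalities. □

The partition does not depend on the constant term of $f$. Thus Theorem 2 applies to an arbitrary quadratic objective after subtracting its minimum, and the minimum need not be known to construct the partition.

## 4. A Branching Rule for a Given Tolerance

For $\epsilon>0$ we branch on the choices that a Frank–Wolfe type iteration [11] would make when started from an unknown point $x$.

Given $0<\epsilon\le1$, let $h$ be the least integer with $2^{1-h}\le\epsilon$. Define step lengths $a_0,\dots,a_{m-1}$ in phases $j=h,h-1,\dots,0$, where phase $j$ consists of $2^{j+1}$ steps of length $2^{-j}$. Then $m+1<2^{h+2}<16/\epsilon$.

**Branching rule.** The root is $\Delta$, with $y_0=0$. A node at depth $t\le m$ carries a fixed vector $y_t\ge0$. Its $i$th child consists of the points $x$ of the node for which the $i$th component of $Q(x+y_t)$ is least. If $t<m$, this child carries $y_{t+1}=y_t+a_te_i$. Duplicate children and children of lower dimension are dropped.

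The rule is unchanged by normalization of $Q$, so it uses neither $v$ nor $\bar v$.

THEOREM 3. *The rule partitions $\Delta$ into at most $n^{16/\epsilon}$ cells, each defined by $O(n/\epsilon)$ inequalities, on which $v_{\rm LP}$ satisfies (1). Moreover, for $1/n\le\epsilon\le1$,*

$$\ln N_{\rm LP}(n,\epsilon)\le c\,\epsilon^{-1}\ln(2n\epsilon).$$

*Proof.* Let $Q$ be normalized. Fix a leaf, reached by the choices $i_0,\dots,i_m$, and define the affine functions

$$\ell_t(x)=(Q(x+y_t))_{i_t}-y_t^TQx,\qquad t=0,\dots,m.$$

Each difference $q-\ell_t$ has a product certificate on the leaf, namely

$$q(x)-\ell_t(x)=\sum_jx_j\big[(Q(x+y_t))_j-(Q(x+y_t))_{i_t}\big].\tag{9}$$

We show that a convex combination of the $\ell_t$ is at least $-\epsilon$.

Put $\rho_0=1$ and $\rho_{t+1}=\rho_t/(1+a_t)$. Let $\pi_t=\rho_t-\rho_{t+1}=a_t\rho_{t+1}$ for $t<m$, and $\pi_m=\rho_m$. These weights sum to one. For $t<m$,

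$$\pi_t\ell_t(x)=\rho_{t+1}y_{t+1}^TQx-\rho_ty_t^TQx+\tfrac12\rho_{t+1}\big(q(y_{t+1})-q(y_t)\big)-\tfrac12a_t\pi_tQ_{i_ti_t}.$$

Summing these equations and adding $\pi_m\ell_m$ gives

$$\sum_{t=0}^m\pi_t\ell_t(x)=\tfrac12\sum_{t=0}^m\pi_tq(y_t)-\tfrac12\sum_{t<m}a_t\pi_tQ_{i_ti_t}+\rho_m(Q(x+y_m))_{i_m}.$$

The first sum on the right is nonnegative. Each phase divides $\rho_t$ by at least $4$. By (6), the second term is therefore at least $-\frac12\sum_{j\le h}2^{-j}4^{j-h}\ge-2^{-h}$. Since $e^T(x+y_m)=2h+3$, the third term is at least $-(2h+3)4^{-h-1}\ge-2^{-h}$. Hence

$$\sum_t\pi_t\ell_t(x)\ge-\epsilon\qquad(x\in\Delta).\tag{10}$$

Together with (9), this gives a product certificate for $q+\epsilon$ on the leaf. There are at most $n^{m+1}$ leaves.

For the second assertion, (10) shows that every $x\in\Delta$ lies in

$$C(y)=\{x\in\Delta\mid Q(x+y)\ge(y^TQx-\epsilon)e\}$$

for some vector $y=y_t$ carried by a node. On $C(y)$ we have the certificate

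$$q(x)+\epsilon=\sum_jx_j\big[(Q(x+y))_j-y^TQx+\epsilon\big].$$

The vector $y_t$ depends only on the multiset of indices chosen in each phase. So the number of sets $C(y)$ is at most $\prod_{j=0}^h\binom{n+2^{j+1}}{2^{j+1}}$. Since $2^{h+1}<8/\epsilon$, the logarithm of this product is $O(\epsilon^{-1}\ln(2n\epsilon))$. □

## 5. A Lower Bound for the Copositive Hierarchy

We now show that the counts in Theorems 1 and 3 have the right order, even for the much stronger bounds $v_r$ and with no restriction on the cells.

Fix $r$ and put $s=r+2$. By (4) we may assume that $s$ is a power of two. For a finite set $\Omega$, call a probability distribution $Z$ on $\Omega^s$ *positive* if it is symmetric and all the matrices

$$[Z(\alpha,\beta,\gamma)]_{\alpha,\beta\in\Omega^h},\qquad 0\le h\le s/2,\quad\gamma\in\Omega^{s-2h},$$

are positive semidefinite. Taking Kronecker products shows that $Z^{\otimes k}$ is then positive on $(\Omega^k)^s$.

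LEMMA 1. *Let $(\omega_1,\dots,\omega_s)$ have a positive distribution, let $u:\Omega\to\Delta$, and let $N$ cells cover $\Delta$. Then for one of the cells $C$, the event $\mathcal A=\{u(\omega_1),\dots,u(\omega_s)\in C\}$ satisfies*

$$\Pr(\mathcal A)\ge N^{-s},\qquad v_r(C)\le\mathbb E\big[u(\omega_1)^TQu(\omega_2)\mid\mathcal A\big].$$

*Proof.* Choose $C$ with $\Pr(u(\omega_1)\in C)\ge1/N$. Let $p_h$ be the probability that $u(\omega_1),\dots,u(\omega_h)\in C$. For $2h\le s$, the law of the first $2h$ coordinates is a positive semidefinite matrix indexed by $\Omega^h$. The Cauchy–Schwarz inequality, applied to an indicator vector and the vector of ones, gives $p_{2h}\ge p_h^2$. Thus $p_s\ge N^{-s}$.

Suppose that $W^TQW-\lambda E\in\mathcal K_r$. Averaging a sum-of-squares representation over sign changes of the variables shows that $(e^Tz)^rz^T(W^TQW-\lambda E)z$ is a sum of forms of degree $s$, each a monomial times a square.

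Let $U$ have as columns those $u(\omega)$ that lie in $C$, indexed by $\omega$. Then $U=WR$ with $R\ge0$ and $e^TR=e^T$. Substituting $Rz$ for $z$ gives a representation of the same kind for $(e^Tz)^rz^T(U^TQU-\lambda E)z$. The linear functional $z_{\omega_1}\cdots z_{\omega_s}\mapsto Z(\omega_1,\dots,\omega_s)$ is nonnegative on each term, by positivity. Applying it gives the second inequality. □

The next lemma supplies the distribution. Its positivity argument is that of Grigoriev [12] and Schoenebeck [18].

LEMMA 2. *Let $\alpha_0=6s+3$, and let $p\ge3s$ be prime. There is a graph on a set $\Omega$ of $p^{3s+1}$ vertices, with stability number at most $\alpha_0$, and a positive distribution on $\Omega^s$ under which $\omega_1,\omega_2$ are never adjacent and $\Pr(\omega_1=\omega_2)=1/p$.*

*Proof.* The vertices are the pairs $(a,f)$, where $a\in\mathbb F_p$ and $f$ is a polynomial over $\mathbb F_p$ of degree less than $3s$. Choose $c_{ab}=-c_{ba}\in\mathbb F_p$ uniformly and independently for the unordered pairs $a\ne b$. Call $(a,f)$ and $(b,g)$ *compatible* if $a\ne b$ and $f(b)-g(a)=c_{ab}$. Join distinct vertices that are not compatible.

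The expected number of stable sets of size $h$ is at most $p^{(3s+1)h-h(h-1)/2}$, which is less than one for $h=6s+4$. Fix a choice of the $c_{ab}$ with no such set.

For $U\subseteq\mathbb F_p$ with $|U|\le3s$, let $\mu_U$ be uniform on the affine space of pairwise compatible tuples $(F_a)_{a\in U}$. By interpolation, if $|U|<3s$ then each such tuple has exactly $p^{3s-|U|}$ extensions to one further index. So these spaces are nonempty, and the $\mu_U$ have consistent marginals.

To define $Z$, choose $a_1,\dots,a_s$ independently and uniformly, draw $F$ from $\mu_{\{a_1,\dots,a_s\}}$, and put $\omega_i=(a_i,F_{a_i})$. Only positivity remains to be checked.

Consider the span of the functions that depend on at most $s$ of the polynomials $F_a$. The additive characters with this property form a basis. Define a Hermitian form by $\langle\chi,\chi'\rangle=\mathbb E_{\mu_U}\chi\overline{\chi'}$, where $U$ contains both supports. A character averages to zero on an affine space unless it is constant there, so each entry has modulus zero or one.

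Any three basis characters are supported in a common $U$. Hence $\langle\chi,\chi'\rangle\ne0$ is an equivalence relation, and $\langle\chi,\chi''\rangle=\langle\chi,\chi'\rangle\langle\chi',\chi''\rangle$ within each class. The form is thus a direct sum of positive semidefinite blocks of rank one.

Finally, $Z(\alpha,\beta,\gamma)=p^{-s}\langle1_{\alpha\gamma},1_{\beta\gamma}\rangle$, where $1_{\alpha\gamma}$ indicates that $F_a=f$ for every vertex $(a,f)$ listed in $\alpha$ or $\gamma$. So the required matrices are Gram matrices. □

THEOREM 4. *For each $r\ge0$ there are positive constants $\eta_r$ and $\kappa_r$ such that, whenever $\kappa\ge\kappa_r$,*

$$\eta_r\,\kappa\ln(2n/\kappa)\le\ln N_r(n,\epsilon)\le\ln N_{\rm SDP}(n,\epsilon)\le\ln N_{\rm LP}(n,\epsilon)\le c\,\kappa\ln(2n/\kappa).$$

*Proof.* The last three inequalities follow from (4), Theorem 3, and, for $\epsilon<1/n$, Theorem 1.

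For the first, put $p_0=2^{4\alpha_0}$, $\kappa_r=(2p_0)^{3s+1}$ and $k=\lfloor\kappa/\kappa_r\rfloor$. By Bertrand's postulate there is a prime $p\ge p_0$ with

$$(n/k)^{1/2}\le p^{3s+1}\le n/k.$$

Take $k$ disjoint copies of the graph of Lemma 2, and add vertices adjacent to all others until there are $n$ vertices. Let $Q$ be the identity plus the adjacency matrix. By the Motzkin–Straus theorem [13], $v$ is the reciprocal of the stability number, so $v\ge1/(k\alpha_0)$. Also $\bar v=1$ and $\epsilon\le1/(2k\alpha_0)$. Thus each cell satisfying (1) has $v_r(C)\ge1/(2k\alpha_0)$.

For $\omega\in\Omega^k$, let $u(\omega)$ put mass $1/k$ on the selected vertex in each copy. Under $Z^{\otimes k}$ we have $u(\omega_1)^TQu(\omega_2)=B/k^2$, where $B$ counts the copies in which the two selections agree. The variable $B$ is binomial with parameters $k$ and $1/p$, so $\mathbb E\,p^B\le2^k$.

Given a cover by $N$ cells satisfying (1), Lemma 1 yields an event $\mathcal A$ with $\Pr(\mathcal A)\ge N^{-s}$ and $\mathbb E[B\mid\mathcal A]\ge k/(2\alpha_0)$. By Jensen's inequality,

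$$p^{k/(2\alpha_0)}\le\mathbb E[p^B\mid\mathcal A]\le2^kN^s.$$

Since $p\ge p_0$, this gives $\ln N\ge k\ln p/(4s\alpha_0)$. The result follows from $k\ge\kappa/(2\kappa_r)$ and $n/k\ge2n/\kappa$. □

## 6. The D.C. Bound

By (5), the d.c. bound pays for all the negative curvature in a cell, including curvature that nonnegativity makes harmless. A cell containing many sparse points has large variance in most directions, and this gives the lower bound.

We use the Hanson–Wright inequality [17]. For a symmetric matrix $G$ and a vector $\sigma$ of independent uniform signs,

$$\Pr\big(|\sigma^TG\sigma-\mathrm{tr}\,G|\ge\tau\big)\le2\exp\big(-c\min\{\tau^2/\|G\|_F^2,\ \tau/\|G\|\}\big).$$

THEOREM 5. *If $\kappa$ exceeds an absolute constant, there is a 0/1 matrix $Q$ of order $n$ with $v_{\rm LP}(\Delta)=v$ and $\ln N_{\rm DC}(Q,\epsilon)\ge c\sqrt{n\kappa}$. Moreover, $N_{\rm DC}(n,0)=\infty$ for $n\ge3$.*

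*Proof.* Put $K=2^{13}$ and assume that $\kappa\ge4K^2$. Let $\ell$ be the least power of $4$ with $\ell\ge\max\{K^2,\epsilon n\}$. Then $\ell\le4K^2n/\kappa\le n$. Put $b=\lfloor n/\ell\rfloor$ and $n'=b\ell$, so that $\epsilon\le1/b$.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $\ell$. It has trace zero, and half of its eigenvalues equal $-\sqrt\ell$. Let $Q$ be the direct sum of $b$ copies of $(E+H)/2$, padded with zeros. Then $v=v_{\rm LP}(\Delta)=0$ and $\bar v=1$.

We work in the first $n'$ coordinates. In each block, intersect the negative eigenspace of $H$ with $e^\perp$. The direct sum is a subspace $V$ with $\dim V\ge n'/4$ on which

$$q(w)=-\tfrac12\sqrt\ell\,\|w\|^2.$$

Divide each block into groups of $m=K\sqrt\ell$ coordinates. The total number of groups is

$$t=b\sqrt\ell/K\ge\sqrt{n\kappa}/(4K^2).$$

Let $\mathcal X$ be the set of 0/1 vectors with a single one in each group, and let $X,X'$ be independent and uniform on $\mathcal X$. We claim that, if $P$ is an orthogonal projection of rank at least $n'/8$, then

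$$\Pr\big(\|P(X-X')\|^2\le t/32\big)\le3\exp(-c_1t).\tag{11}$$

Write $X-X'=\sum_{a=1}^td_a$, with one term for each group. The $d_a$ are independent, symmetric and orthogonal, and $\|d_a\|^2\le2$. The matrix $\sum_a\mathbb E\,d_ad_a^T$ is $2/m$ times a projection of corank $t$. Hence

$$\mathbb E\sum_a\|Pd_a\|^2\ge(2/m)(n'/8-t)\ge t/8.$$

By Hoeffding's inequality, the sum is at least $t/16$ except with probability $\exp(-t/512)$. Now condition on the $d_a$ and multiply them by independent signs. The Gram matrix $G$ of the vectors $Pd_a$ has $\|G\|\le2$ and $\|G\|_F^2\le4t$, so the Hanson–Wright inequality proves (11).

Suppose that $N$ cells cover $\Delta$, with $N^{-2}>6\exp(-c_1t)$. One cell $C$ contains $X/t$ for all $X$ in a set $\mathcal X'$ of density at least $1/N$ in $\mathcal X$. Let $\Sigma$ be the covariance of the uniform distribution on $\mathcal X'$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $1/(128m)$.

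Conditional on $X,X'\in\mathcal X'$, the mean of $\|P(X-X')\|^2$ is at most $2n'/(128m)=t/64$. The event in (11) therefore has probability at least $N^{-2}/2$. It follows that $P$ has rank less than $n'/8$.

The null space of $P$ thus meets $V$ in a subspace of dimension at least $n'/8$. If $P'$ projects onto this subspace, then $\Sigma\succeq P'/(128m)$. For the uniform distribution $\mu$ on $\mathcal X'/t$ we obtain

$$\Psi(\Sigma_\mu)\ge\frac1{128mt^2}\cdot\frac{n'}8\cdot\frac{\sqrt\ell}2=\frac4b.$$

The mean $x_\mu$ has mass $1/b$ in each block, so $q(x_\mu)\le1/b$. By (5), $v_{\rm DC}(C)\le-3/b<-\epsilon$. Every cover satisfying (1) therefore has $2\ln N\ge c_1t-\ln6$, which proves the first assertion.

For the second assertion take $q(x)=2x_1x_2$, as in the example of [2, Section 3]. In any finite cover, some full-dimensional cell contains $e_3$. If $\nu$ is uniform on its vertices, then $\Sigma_\nu$ is positive definite on $e^\perp$, so $\Psi(\Sigma_\nu)>0$. Let $\mu$ mix $\nu$, with weight $\tau$, and the point mass at $e_3$. Then $q(x_\mu)\le2\tau^2$ and $\Sigma_\mu\succeq\tau\Sigma_\nu$. For small $\tau$, (5) gives $v_{\rm DC}<0=v$ on that cell. □

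The matching upper bound needs a converse estimate: where $q$ is small, a good d.c. decomposition exists.

LEMMA 3. *Let $Q$ be normalized, let $x\in\Delta$, and let $\gamma\ge\max\{q(x),1/n\}$. Let $D$ be diagonal with entries $d_j=x_j\min\{1,nx_j\}$. Then there is a matrix $T$ with $T\succeq\pm Q$ and*

$$T\bullet D\le c_0\sqrt{n\gamma\ln n}.$$

*Proof.* We may assume that $\gamma\le1$. Put $J=D^{1/2}QD^{1/2}$ and $\psi=\mathrm{tr}_-(J)$. For $D_\tau=D+\tau I$ with $\tau>0$, the matrix

$$T=D_\tau^{-1/2}\,|D_\tau^{1/2}QD_\tau^{1/2}|\,D_\tau^{-1/2}$$

satisfies $T\succeq\pm Q$. As $\tau\to0$, the upper bound $T\bullet D_\tau$ for $T\bullet D$ tends to $\mathrm{tr}\,J+2\psi\le1+2\psi$. So it suffices to bound $\psi$. We do this by perturbing $x$ at random along the negative eigenspace of $J$, while almost preserving nonnegativity.

From now on indices range over the support of $x$. Let $\Pi$ project onto the negative eigenspace of $J$, and set

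$$\Lambda=8\ln n,\qquad\theta=(4\Lambda n)^{-1/2},\qquad\lambda_i=\frac{x_i^2}{16\gamma d_i}=\frac{\max\{x_i,1/n\}}{16\gamma}.$$

Then $\sum_i\lambda_i\le1/(8\gamma)$. Define

$$\eta^i=\theta\lambda_i^{-1/2}D^{1/2}\Pi e_i,\qquad\phi^i=(\gamma d_i/\lambda_i)^{1/2}e_i+\eta^i.$$

Since $\phi^i=\lambda_i^{-1/2}D^{1/2}(\sqrt\gamma I+\theta\Pi)e_i$, we have

$$\sum_i\lambda_iq(\phi^i)\le\gamma-2\theta\sqrt\gamma\,\psi,\qquad\sum_i\lambda_i(e^T\phi^i)^2\le4.\tag{12}$$

Also, because $d_j\le nx_j^2$,

$$\sum_i\lambda_i(\eta^i_j)^2=\theta^2d_j\Pi_{jj}\le x_j^2/(4\Lambda).\tag{13}$$

Let $\alpha^i$ retain those entries of $\eta^i$ with $|\eta^i_j|\le x_j/\Lambda$, and be zero elsewhere. Put $\beta^i_j=|\phi^i_j-\alpha^i_j|$. Each omitted entry has absolute value at most $\Lambda(\eta^i_j)^2/x_j$. Using (13), $d_j\le x_j$ and $\lambda_i\ge1/(16\gamma n)$, we obtain

$$\sum_i\lambda_i\beta^i_j\le\frac{x_j}4+\frac{x_j}4,\qquad e^T\beta^i\le4\gamma+\frac{\Lambda\theta^2}{\lambda_i}\le8\gamma.\tag{14}$$

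In particular, $\sum_i\lambda_iq(\beta^i)\le\sum_i\lambda_i(e^T\beta^i)^2\le8\gamma$.

For $\sigma=\pm1$, take independent Poisson variables $N_{i\sigma}$ with means $\lambda_i/2$, and put

$$u=x+\sum_{i,\sigma}(N_{i\sigma}-\lambda_i/2)(\beta^i+\sigma\phi^i).$$

By (12) and (14),

$$\mathbb E\,q(u)=q(x)+\sum_i\lambda_i\big(q(\beta^i)+q(\phi^i)\big)\le10\gamma-2\theta\sqrt\gamma\,\psi.\tag{15}$$

In the same way, $\mathbb E(e^Tu)^2\le13$.

Since $\beta^i+\sigma\phi^i\ge\sigma\alpha^i$, (14) gives $u_j\ge x_j/2+\sum_{i,\sigma}\sigma N_{i\sigma}\alpha^i_j$. Now use $\cosh\xi-1\le\xi^2$ for $|\xi|\le1$, together with (13):

$$\mathbb E\exp(-\Lambda u_j/x_j)\le\exp\Big(-\frac\Lambda2+\sum_i\lambda_i\big(\Lambda\alpha^i_j/x_j\big)^2\Big)\le\exp(-\Lambda/4)=n^{-2}.$$

Write $u=u^+-u^-$ in positive and negative parts. The last bound implies $\mathbb E(u_j^-)^2\le x_j^2/n^2$. By Minkowski's inequality, $\mathbb E(e^Tu^-)^2\le n^{-2}$ and $\mathbb E(e^Tu^+)^2\le25$.

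As $q$ is nonnegative on $\Re^n_+$, (6) gives $q(u)\ge-4(e^Tu^+)(e^Tu^-)$. Hence $\mathbb E\,q(u)\ge-20/n\ge-20\gamma$. Comparison with (15) yields $\psi\le30\sqrt{\Lambda n\gamma}$. □

THEOREM 6. *For all sufficiently large $n$ and $1/n\le\epsilon\le1$,*

$$\ln N_{\rm DC}(n,\epsilon)\le c'\sqrt{n/\epsilon}\,\ln^{3/2}n.$$

*Proof.* Let $Q$ be normalized. If $T\succeq\pm Q$, then every finitely supported distribution $\mu$ satisfies

$$|q(x_\mu)-\mathbb E_\mu q|\le T\bullet\Sigma_\mu,\qquad\Psi(\Sigma_\mu)\le T\bullet\Sigma_\mu.\tag{16}$$

*Step 1: reducing the variance.* Let $A\subset\Delta$ be a finite set with average $x$, and let $\gamma\ge\max\{q(x),1/n\}$. Take $T$ and $D$ from Lemma 3, and put $t=\lceil64c_0\sqrt{(n/\gamma)\ln n}\,\rceil$. We claim that there is a subset $A'\subseteq A$ such that

$$|A'|\ge\tfrac12(n+1)^{-8t}|A|,\qquad T\bullet\Sigma_\mu\le\gamma/16\ \text{ for every }\mu\text{ on }A'.\tag{17}$$

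We use a weighted form of Maurey's sampling argument [16]. Put $h_j=\min\{1,nx_j\}/t$. Choose $u$ uniformly from $A$. Given $u$, let the $\hat u_j/h_j$ be independent Poisson variables with means $u_j/h_j$. (If $x_j=0$, put $\hat u_j=0$ and omit the index.) Then

$$\mathbb E(\hat u-u)^TT(\hat u-u)=\frac{T\bullet D}t\le\frac\gamma{64},\qquad\mathbb E\sum_j\frac{\hat u_j}{h_j}=t\sum_j\max\{x_j,1/n\}\le2t.$$

With probability at least $1/2$, these two random quantities are at most $\gamma/16$ and $8t$, respectively. The second condition leaves at most $(n+1)^{8t}$ possible vectors $\hat u$. One of them is therefore within squared $T$-distance $\gamma/16$ of the required fraction of $A$. This proves (17).

*Step 2: one large cell.* Every finite set $A\subset\Delta$ contains a fraction $\Omega(1/\ln n)$ of points that satisfy $g\le q(u)+\epsilon/2<2g$ for a common $g\ge\epsilon/2$. Keep only these points.

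Put $\gamma_j=2^{j+3}g$, and start from the least $j\ge0$ with $\gamma_j\ge1$. The current average $x$ satisfies $q(x)\le\gamma_j$. Apply Step 1 with $\gamma=\gamma_j$. By (16), the new average has value at most $2g+\gamma_j/16\le\gamma_j/2$. We can therefore continue with $j-1$, and so on down to $j=0$.

On the final set, every distribution has $T\bullet\Sigma_\mu\le g/2$. Its convex hull $C$ satisfies, by (5) and (16),

$$v_{\rm DC}(C)\ge(g-\epsilon/2)-g=-\epsilon/2.$$

The values of $t$ used have sum $O(\sqrt{(n/\epsilon)\ln n})$. So $C$ contains a fraction $\exp(-O(\sqrt{n/\epsilon}\,\ln^{3/2}n))$ of $A$.

*Step 3: covering $\Delta$.* Start with the grid of points $x\in\Delta$ for which $n^4x$ is integral, and apply Step 2 repeatedly to the points not yet covered. The grid has at most $(n^4+1)^n$ points, so the number of cells produced is within the asserted bound.

Replace each cell $C$ by $C'=\Delta\cap(C+[-n^{-4},n^{-4}]^n)$. The enlarged cells cover $\Delta$. Every point of $C'$ is within Euclidean distance $\delta=n^{-7/2}$ of $C$.

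Given a distribution on $C'$, move each atom to a nearest point of $C$. Let $F'$ and $F$ have as columns the centered atoms before and after the move, multiplied by the square roots of their probabilities. Then $\|F\|_F,\|F'\|_F\le1$ and $\|F-F'\|_F\le\delta$, while $\|Q\|\le2n$. So $F^TQF$ and $F'^TQF'$ differ by at most $4n\delta$ in trace norm, and $\Psi$ changes by at most that amount. The value of $q$ at the mean also changes by at most $4n\delta$.

Thus $v_{\rm DC}(C')\ge-\epsilon/2-8n\delta\ge-\epsilon$ for $n\ge7$. □

Theorems 5 and 6 together prove (3).

## 7. Remaining Questions

The lower bounds above hold for all covers, and hence for all partitions and branching trees. The upper bounds come in different forms. Theorems 2 and 3 give partitions with $2^{O(n)}$ and $n^{O(1/\epsilon)}$ cells. These match Theorem 4, up to constants in the exponent, for $\epsilon=O(1/n)$ and for $1/\epsilon\le n^{1-\delta}$ with fixed $\delta>0$. Between these ranges we have matched it only by covers. Theorem 6 is an existence statement, and its cells need not have short descriptions.

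The branching in Theorem 2 is multiway. We do not know whether $2^{O(n)}$ cells can also be reached by splitting along one hyperplane at a time. The best base of the exponential in Theorem 1 is also open, as is the need for a logarithmic factor in (3).
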